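# Offline Scheduling of Preemptive DAG Jobs in Large Clouds: A Threshold at Four Resource Types

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how large a cloud must be before its jobs can be scheduled almost optimally. In the offline model of Zhou, Li and Wu, a job has a deadline and a dependence graph of preemptive subtasks with partial values. There are $K$ pooled resources, each holding at least $C$ containers. For chains, randomized rounding loses an $\tilde O(1/\sqrt C)$ fraction of the optimum, and general graphs were left open. We treat all directed acyclic graphs with at most $N$ subtasks and width at most $w$. For $K\le4$, our randomized algorithm loses only $\tilde O(\sqrt{wN}/C)$ and violates no capacity or deadline. Its expected running time is polynomial in the input size and the number of slots. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this loss is optimal up to polylogarithmic factors, and it is unattainable for $K\ge5$: five resources force a loss of $\Omega(C^{-14/15})$ even when $N=4$. For fixed $K\ge5$ and bounded $N$, the algorithm loses $\tilde O(C^{-1/2-3/(2K)})$, and under the same assumption the best exponent is $1/2+\Theta(1/K)$.**

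***Index Terms*—Cloud Computing; Scheduling; Discrepancy; Approximation Algorithms; Hardness of Approximation.**

## I. INTRODUCTION

A container service runs jobs made of dependent subtasks. Each subtask needs its own mix of resources, such as CPU, RAM, disk and bandwidth, and may be paused and resumed. The provider chooses which subtasks to complete before their deadlines, and when to run them. The problem becomes easier as the *capacity ratio* $C$ grows, where $C$ is the number of largest containers that fit in the cloud.

Zhou, Li and Wu [25] obtain a $(1-\epsilon)$-approximation for chain jobs when $C=\Omega(\epsilon^{-2}\log(KT))$, for $K$ resource types and $T$ slots. They leave general directed acyclic graphs (DAGs) open. Their simulations also perform well at much smaller capacities than their theorem requires.

This raises three questions. **First**, can arbitrary DAGs be scheduled near-optimally? **Second**, is the factor $\epsilon^{-2}$ necessary? **Third**, does the answer depend on the number of resource types?

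We answer these questions for the offline problem with fixed $K$. Call one minus the approximation ratio the *loss*. Let $I$ be the number of jobs, and let $N$ and $w$ bound the size and the width of each DAG. In Table I, $\tilde O$ hides powers of $\log(2INT)$.

TABLE I: Loss of Polynomial-Time Algorithms

| | Achieved (Theorem 1) | Unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2) |
|---|---|---|
| $K\le4$ | $\tilde O(\sqrt{wN}/C)$ | $\Omega(\sqrt{wN}/C)$ |
| $K\ge5$, fixed $N\ge4$ | $\tilde O\big(C^{-\frac12-\frac3{2K}}\big)$ | $\Omega\big(C^{-\frac12-\frac1{2K}-\frac2{K+1}}\big)$ |

For jobs of bounded size, and under this complexity assumption, a capacity ratio of $\tilde O(1/\epsilon)$ therefore suffices **if and only if there are at most four resource types**. Our guarantee improves on that of randomized rounding once $C$ exceeds $N$ by a polylogarithmic factor. We claim no improvement in the loss for smaller $C$.

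The threshold has a geometric explanation. Given resource prices, a preemptive subtask prefers the slots whose price vectors lie in a halfspace of $\mathbb R^K$. Halfspaces have polynomially large discrepancy for $K\ge2$, so rounding leaves large imbalances in the load. An imbalance is cheap to repair if many subtasks are almost indifferent to moving. It is costly only when the price vector lies in a large cell of the arrangement of their boundary hyperplanes. In four dimensions, we show that the troublesome cells are few enough to be balanced exactly. In five dimensions, rational points with small denominators supply too many.

Sec. II reviews related work and Sec. III defines the model. Sec. IV gives the algorithm and its analysis, Sec. V proves the lower bounds, and Sec. VI concludes.

## II. RELATED WORK

Jain *et al.* [12] study deadline-sensitive cloud jobs with one resource. Sarpatwar *et al.* [24] give constant-factor approximations for preemptive jobs with resource demands and slack.

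Near-optimal guarantees usually come from independent rounding [20] and inherit its square-root loss. Im *et al.* [11] lose $O(\sqrt{\log m/m})+\epsilon$ for non-preemptive throughput on $m$ machines. Azar *et al.* [2] use a capacity ratio of order $\epsilon^{-2}\log(K/\epsilon)$ for multi-resource makespan. The closest work is [25]. Our extension of its LP to DAGs uses the known integrality of time-indexed precedence constraints; see Möhring *et al.* [17]. The new difficulty lies in the rounding.

Discrepancy methods have improved rounding for bin packing [23] and flow time [3]. Following Eldan and Singh [8], we find partial colorings by maximizing a random linear objective. We apply them multiplicatively, as Reis and Rothvoss do [21]. The exponent $1/2+3/(2K)$ is known from the approximation of zonoids [5], [15], and Matoušek [14] treats the discrepancy of halfspaces.

Our analysis also borrows Minty's parametrization [16], maximum-determinant bases [1] and $\epsilon$-nets [10]. The four-dimensional case uses the high-low method of Roth [22] and Guth *et al.* [9]; Cohen *et al.* [7] use it for incidence lower bounds. Our hardness proof follows the gap amplification idea of Charikar *et al.* [6], with a volume argument in the spirit of [13].

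## III. SYSTEM MODEL

Each of the $I$ jobs has an interval of permitted slots in $[T]$ and a DAG of at most $N$ subtasks. No DAG contains more than $w$ pairwise incomparable subtasks, so $w=1$ for chains. A subtask has a positive integer length, a demand vector and a nonnegative value.

The capacity ratio is $C=\min_k c_k/r^k_{max}\ge1$, where $c_k$ is the capacity of resource $k$ and $r^k_{max}$ is the largest demand of a single subtask for it. After scaling, every capacity equals $C$ and every demand lies in $[0,1]^K$.

A *schedule* $l$ of job $i$ selects a set of subtasks closed under predecessors. It gives each selected subtask as many permitted slots as its length, all later than the slots of its predecessors. The slots need not be consecutive, and incomparable subtasks may run together.

Let $\zeta_i$ be the set of schedules of job $i$, including the empty one. Schedule $l$ has value $b_l$, the total value of its subtasks, and load $f_l(t)\in\mathbb R^K$ in slot $t$. The problem is the integer version of the compact-exponential LP of [25]:

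$$\text{maximize}\ \sum_l b_lx_l\quad\text{subject to}\quad\sum_lf_l(t)x_l\le C\mathbf 1\ \ \forall t,\quad\sum_{l\in\zeta_i}x_l=1\ \ \forall i,\quad x\ge0.\tag{1}$$

Its optimum is $OPT^f$. We write $\lambda=\log_2(2INT)$ and $\|\cdot\|$ for the Euclidean norm. Hidden constants may depend on $K$. As in [25], running times may be polynomial in the number of slots.

## IV. OFFLINE SCHEDULING FRAMEWORK

We solve LP (1) in Sec. IV-A, round it in Sec. IV-B, and analyze the rounding in Sec. IV-C.

### A. Solving the LP for General DAGs

*Lemma 1:* An optimal solution of (1), supported on $(INT)^{O(1)}$ schedules, can be found in polynomial time.

*Proof:* Discard subtasks longer than $T$, together with their descendants. Split the others into chains of unit operations.

For a job with interval $[t_0,t_1]$, let $X_o(t)\in[0,1]$ represent the probability that operation $o$ is done by slot $t$. Require that $X_o(t_0-1)=0$, that $X_o$ is nondecreasing, and that $X_{o'}(t)\le X_o(t-1)$ whenever $o$ precedes $o'$. Charge the demand of $o$ to slot $t$ with coefficient $X_o(t)-X_o(t-1)$. Credit the value of a subtask with coefficient $X_o(t_1)$, where $o$ is its last operation. This polynomial-size LP relaxes (1).

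Conversely, draw $u\in(0,1]$ uniformly. Run $o$ in the first slot with $X_o(t)\ge u$, if there is one, and delete unfinished subtasks. The result is a schedule with the same expected value and no larger expected load. Only polynomially many outcomes occur. □

### B. A Randomized Offline Scheduling Algorithm

We turn each schedule in the support into a *plan*, and call the subtasks of a plan *tasks*. Task $j$ belongs to plan $l(j)$ and has demand $r_j$ and length $L_j$. Its *window* $W_j$ is the smallest interval containing its slots. Its *profile* $y_j$ belongs to

$$Y_j=\Big\{y\in[0,1]^{W_j}:\sum_ty(t)=L_j\Big\},$$

and is initially the indicator of those slots. Any integral profiles respect the dependencies, because the windows of comparable tasks are disjoint and correctly ordered. For the same reason, a slot lies in at most $w$ windows of one plan.

The algorithm maintains weights $x_l$ and profiles $y_j$. With $a_j=x_{l(j)}r_j\in[0,1]^K$, the load in slot $t$ is $\sum_ja_jy_j(t)$. A job is *open* if it has at least two plans. Let $n$ be the number of plans of open jobs. Within a round, $l$ and $j$ range over these plans and their tasks.

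Let $\mathcal H\subseteq\mathbb R^n$ consist of the vectors $z$ such that $\sum_lz_l=0$, $\sum_lb_lx_lz_l=0$, and $\sum_{l\text{ of job }i}x_lz_l=0$ for each open job $i$. Then $\dim\mathcal H^\perp\le n/2+2$. A round draws $g\in\{\pm1\}^n$ uniformly and solves

$$\text{maximize}\quad\langle g,z\rangle\tag{2}$$

subject to:

$$\sum_ja_j\Big(z_{l(j)}y_j(t)+\tfrac12\big(y'_j(t)-y_j(t)\big)\Big)\le\delta\mathbf 1,\quad\forall t,\tag{2a}$$

$$z\in\mathcal H\cap[-\tfrac12,\tfrac12]^n,\qquad y'_j\in Y_j,\quad\forall j.\tag{2b}$$

It then sets

$$x_l\leftarrow(1+z_l)x_l,\qquad y_j\leftarrow\frac{(\frac12+z_{l(j)})y_j+\frac12y'_j}{1+z_{l(j)}}.\tag{3}$$

This update keeps $y_j\in Y_j$. It preserves the value and each job's total weight, and raises each load by at most $\delta$.

Let $n_0$ be the initial number of plans, including empty ones, and let $\tau=1/(n_0IN^2)$. To *prune* is to delete every plan of weight below $\tau$, moving its weight to the heaviest plan of its job. We take $M=\Theta(\lambda^3)$, choose $\delta$ as in Lemma 4, and put

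$$\Delta=M\delta+7w+2K+4.$$

**Algorithm 1** A Reweighting and Rescheduling Algorithm

1. Solve (1). Multiply the weights by $1-(\Delta-2)/C$, give each job's remaining weight to its empty plan, and prune.
2. **While** $n\ge16$, solve (2) with a fresh $g$, apply (3), and prune. If $n\ge16$ after $M$ rounds, restart from line 1.
3. For each job, keep its most valuable remaining plan, with weight 1.
4. Round the profiles to integral ones, as described in the proof of Theorem 1.

After each update we round weights and profiles to polynomially many bits, preserving their sums. The effect is exponentially small. We allow it one unit of load and $OPT^f/C$ of value in total, and otherwise ignore it.

### C. Theoretical Analysis

**i) Geometry of a single slot.**

For $y\in[0,1]$ and $D\in\mathbb R$, define the *regret*

$$\mathrm{reg}(y,D)=\max(D,0)-yD.$$

As a function of $D$, it is nonnegative, convex, positively homogeneous and 1-Lipschitz.

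Fix $m$ affine functions $\ell_j(x)=\theta_j-a_j\cdot x$ with $a_j\in[0,1]^K$. A *probe* is a triple $(p,e,y)$ with $p,e\in[-1,1]^K$ and $y\in[0,1]^m$. One should think of $p$ as a price and $e$ as a change in that price. The probe's *vector* is $(y_j\,a_j\cdot e)_{j\in[m]}$. Its regret is $\Gamma=\sum_j\Gamma_j$, where

$$\Gamma_j=\mathrm{reg}(y_j,\ell_j(p+e))+\mathrm{reg}(y_j,\ell_j(p-e)).$$

The next two lemmas place the vectors of all low-regret probes near one subspace of small dimension. In both, $\Lambda\ge1$ is arbitrary.

*Lemma 2:* Let $K\ge3$. There is a subspace of $\mathbb R^m$ of dimension $O(m/\Lambda)$ such that the vector of every probe with $\sum_jy_ja_j\le C\mathbf 1$ is at squared distance $O(\Lambda+\Lambda^{3/K}C^{1-3/K}+\Gamma)$ from it.

*Proof:* See Appendix A. □

*Lemma 3:* Let $K\le4$ and $\log(2m)=O(\lambda)$. There is a subspace of $\mathbb R^m$ of dimension $O(\lambda^2m/\Lambda)$ such that the vector of every probe is at squared distance $O(\lambda^3\Lambda+\Gamma)$ from it.

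*Proof:* See Appendix B. □

**ii) Progress in one round.**

Fix a round that starts with $n\ge16$ and with all loads at most $C$. Let $\Lambda$ be a sufficiently large constant times $N\lambda^4$. Put

$$X=\lambda^3\Lambda\ \text{ if }K\le4,\qquad X=\Lambda+\Lambda^{3/K}C^{1-3/K}\ \text{ if }K\ge5.$$

For prices $q=(q_t)_{t\in[T]}$ with $q_t\in\mathbb R_+^K$, and thresholds $\theta=(\theta_j)$, define

$$F(q)_l=\sum_{j:l(j)=l}\ \sum_{t\in W_j}y_j(t)\,a_j\cdot q_t,\qquad\mathrm{Reg}=\sum_j\sum_{t\in W_j}\mathrm{reg}\big(y_j(t),\theta_j-a_j\cdot q_t\big).$$

*Lemma 4:* There is a choice $\delta=O(\lambda\sqrt{wX})$ with the following property. For every finitely supported random pair $(q,\theta)$, there exist a subspace $\mathcal E_0\subseteq\mathbb R^n$ of dimension at most $n/8$, a list of $O(T\lambda)$ deterministic vectors $U_h$, and random numbers $G_h$ with $\mathbb E|G_h|\le1$, such that

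$$F(q)-\sum_hG_hU_h\in\mathcal E_0\ \text{ always},\qquad\sum_h\|U_h\|\le2\delta\,\mathbb E\|q\|_1+\mathbb E\,\mathrm{Reg}.$$

*Proof:* Let $p=\mathbb Eq$. We may assume $p\ne0$. Let $P_t$ be the smallest number of the form $2^i\|p\|_1/T$, with integer $i\ge0$, that is at least $\|p_t\|_1$. These numbers take $O(\lambda)$ values, and $\sum_tP_t\le3\mathbb E\|q\|_1$.

*Splitting the windows.* Partition each window into $O(\lambda)$ dyadic intervals. Let $S_J$ be the set of tasks whose partition uses the interval $J$. Then $\sum_J|S_J|=O(nN\lambda)$. We consider only intervals with $S_J\neq\emptyset$.

For $t\in J$, let $\mathrm{Reg}_{J,t}$ be the part of $\mathrm{Reg}$ due to slot $t$ and the tasks in $S_J$. Let $V_{J,t}(e)\in\mathbb R^n$ be obtained from $(y_j(t)\,a_j\cdot e)_{j\in S_J}$ by adding up the coordinates of each plan. A plan has at most $w$ tasks in $S_J$, so this summation has operator norm at most $\sqrt w$. Moreover,

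$$F(q)=\sum_J\sum_{t\in J}V_{J,t}(q_t).$$

*Predicting prices from a few thresholds.* Fix $J$. For $t\in J$ and $j\in S_J$, put

$$D_j=\theta_j-a_j\cdot q_t,\qquad\kappa_j=\mathbb E|D_j|+P_t/|S_J|.$$

The *candidates* for slot $t$ are the vectors $a_j/\kappa_j$ and the $K$ coordinate vectors divided by $P_t$. Given a basis of candidates with dual basis $e_1,\dots,e_K$, call $j$ an *exception* if $|a_j\cdot e_k|>\kappa_j$ for some $k$.

Over all slots and bases, there are at most $T(|S_J|+K)^K$ exception sets. Sample $S_J$ at rate $\Theta(\lambda/\Lambda)$. Markov's inequality and a union bound give a set $R_J$ of size $O(\lambda|S_J|/\Lambda)$ that meets every exception set larger than $\Lambda$.

For each $t\in J$, choose a basis of maximum absolute determinant among the coordinate candidates and those from $R_J$. By Cramer's rule, $\|e_k\|_\infty\le P_t$ and $R_J$ contains no exception. Hence this basis has at most $\Lambda$ exceptions.

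Write $q_t=\sum_k(G_k+G'_k)e_k$. Here $G'_k=\theta_j/\kappa_j$ if the $k$th basis vector is $a_j/\kappa_j$, and $G'_k=0$ otherwise. Then $G_k$ is either $-D_j/\kappa_j$ or a coordinate of $q_t/P_t$, so $\mathbb E|G_k|\le1$.

The sum of $G'_kV_{J,t}(e_k)$ over $t\in J$ and $k$ is a fixed linear function of $(\theta_j)_{j\in R_J}$. We include its range, of dimension at most $|R_J|$, in $\mathcal E_0$.

*Applying the geometry.* For fixed $t$ and $j$, the function

$$\phi(u)=\mathrm{reg}(y_j(t),\mathbb ED_j+u)+\mathrm{reg}(y_j(t),\mathbb ED_j-u)$$

is even, convex and 2-Lipschitz. We have $\mathbb ED_j\pm\mathbb E|D_j|=\pm2\mathbb E\max(\pm D_j,0)$, and therefore

$$\phi(\mathbb E|D_j|)=2\,\mathbb E\,\mathrm{reg}(y_j(t),D_j).$$

Consider the functions $\ell_j(x)=\mathbb E\theta_j/P_t-a_j\cdot x$, for $j\in S_J$, and the probe $(p_t/P_t,\ e_k/P_t,\ (y_j(t))_j)$. We have $|a_j\cdot e_k|\le\kappa_j$ for non-exceptions, and $|a_j\cdot e_k|\le KP_t$ always. The probe's regret is thus at most

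$$2\,\mathbb E\,\mathrm{Reg}_{J,t}/P_t+2+2K\Lambda.$$

Apply Lemma 3 if $K\le4$, and Lemma 2 otherwise, once for each $J$ and each value of $P_t$. Include in $\mathcal E_0$ the images of the resulting subspaces under summation by plan. In total, $\dim\mathcal E_0=O(nN\lambda^4/\Lambda)\le n/8$.

Each $V_{J,t}(e_k)$ now differs from an element of $\mathcal E_0$ by a vector $U_{J,t,k}$ with

$$\|U_{J,t,k}\|=O\Big(P_t\sqrt{wX}+\sqrt{wP_t\,\mathbb E\,\mathrm{Reg}_{J,t}}\Big)\le O\big(P_t\sqrt{wX}\big)+\frac{\mathbb E\,\mathrm{Reg}_{J,t}}K.$$

The last step uses the arithmetic-geometric mean inequality and $w\le X$. A slot lies in $O(\lambda)$ dyadic intervals, so summing over $h=(J,t,k)$ proves the lemma. □

*Lemma 5:* The optimal $z$ in (2) satisfies $\mathbb E\|z\|^2=\Omega(n/\lambda)$.

*Proof:* LP (2) is bounded, and $z=0$, $y'=y$ is feasible. Dualize (2a), the equations of $\mathcal H$, and the equations $\sum_ty'_j(t)=L_j$. For each $g$, strong duality gives $q\ge0$, $v\in\mathcal H^\perp$ and $\theta$ such that

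$$2\langle g,z\rangle=\|g-v-F(q)\|_1+2\delta\|q\|_1+\mathrm{Reg}.\tag{4}$$

Apply Lemma 4 to this random pair $(q,\theta)$. The subspace $\mathcal E=\mathcal E_0+\mathcal H^\perp$ does not depend on the outcome $g$, and its dimension is at most $3n/4$. Let $\gamma$ be the projection of $g$ onto $\mathcal E^\perp$. Then $\mathbb E\|\gamma\|^2\ge n/4$, $\|\gamma\|^2\le n$, and

$$\|\gamma\|^2=\langle\gamma,g\rangle=\langle\gamma,g-v-F(q)\rangle+\sum_hG_h\langle\gamma,U_h\rangle.$$

By Hoeffding's inequality, there is $\beta=O(\sqrt\lambda)$ such that, with probability at least $7/8$, we have $\|\gamma\|_\infty\le\beta$ and $|\langle\gamma,U_h\rangle|\le\beta\|U_h\|$ for all $h$. Integrating over this event, and using Lemma 4 and (4), gives

$$\frac n8\le\beta\Big(\mathbb E\|g-v-F(q)\|_1+\sum_h\|U_h\|\Big)\le2\beta\,\mathbb E\langle g,z\rangle\le2\beta\sqrt{n\,\mathbb E\|z\|^2}.\qquad\square$$

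**iii) Running time, feasibility and approximation ratio.**

*Theorem 1:* Fix $K$. For arbitrary DAG jobs, a feasible integral solution of value at least $(1-\Delta/C)\,OPT^f$ can be computed in expected polynomial time, where

$$\Delta=\begin{cases}O\big(\lambda^8\sqrt{wN}\big),&K\le4,\\[2pt] O\Big(\lambda^8\sqrt{wN}\,\big(1+(C/N)^{\frac12-\frac3{2K}}\big)\Big),&K\ge5.\end{cases}$$

*Proof:* If $\Delta\ge C$, output the empty solution. If $C\ge IN$, no capacity can be exceeded, and each job takes its best schedule from Lemma 1. Otherwise run Algorithm 1. The bounds on $\Delta$ follow by substituting $M$, $\delta$ and $X$.

*Line 4.* Every task with a fractional entry has at least two, because its length is an integer. Preserve the lengths of all tasks, and the $K$ loads of every slot that has more than $2K$ fractional entries. These equations are fewer than the fractional entries. We can therefore move along their solution space until one more entry becomes integral, and repeat, as in [4]. A slot's load changes only after it has at most $2K$ fractional entries, so it rises by at most $2K$.

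*Feasibility.* Pruning moves a total weight of at most $n_0\tau\le1/(NC)$, and so adds at most 1 to each load. The scaled LP solution has load at most $C-\Delta+2$. The rounds add at most $M\delta$, and pruning and finite precision together add at most 2. At most seven jobs are open in line 3, which adds at most $7w$. Line 4 adds at most $2K$. Hence no load ever exceeds $C$, and Lemma 5 applies in every round.

*Value.* Any one schedule with weight $1/N$ is feasible for (1), so $b_l\le N\cdot OPT^f$. Pruning and finite precision thus lose at most $2\,OPT^f/C$. The only other loss is the scaling in line 1.

*Running time.* Let $\Phi=\sum_l\ln(4x_l/\tau)$ over the plans of open jobs, and set $\Phi=0$ once $n<16$. At the start of a round, $n\le\Phi=O(n\lambda)$.

We have $\ln(1+u)\le u-u^2/3$ for $|u|\le1/2$, and $\sum_lz_l=0$. So (3) lowers $\Phi$ by at least $\|z\|^2/3$. Pruning does not raise $\Phi$: each deleted term is at least $\ln2$, and the receiving weight at most doubles.

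By Lemma 5, each round multiplies $\mathbb E\Phi$ by at most $1-\Omega(\lambda^{-2})$. Thus $M=\Theta(\lambda^3)$ rounds succeed with probability at least $1/2$, and the expected number of restarts is constant. □

## V. LOWER BOUNDS

We construct the matrices behind the hard instances in Sec. V-A, and give the reduction in Sec. V-B.

### A. Matrices That Amplify Errors

Call a 0/1 matrix *$(m,d)$-spread* if it has $O(m)$ rows and columns, column norms $O(d)$, and trace norm $\Omega(md)$. The trace norm is the sum of the singular values. For example, if $S$ is a Hadamard matrix of order $m\ge4$, then $(S+\mathbf 1\mathbf 1^\top)/2$ is $(m,\sqrt m)$-spread.

*Lemma 6:* Fix $K\ge5$. For every large integer $R$, we can construct in time $R^{O(1)}$:

- $O(R^K)$ slots, grouped in pairs, with rational prices $p_t=(u_t,v_t)\in[1,4]\times[1,4]^{K-1}$;
- $O(R^K)$ rational vectors $(\theta_j,\rho_j)$, with $\rho_j\in[0,3]^{K-1}$.

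They have the following properties, where $H_{tj}$ is the indicator of $u_t+\rho_j\cdot v_t\le\theta_j$.

(a) If $H_{tj}=0$, then $u_t+\rho_j\cdot v_t\ge\theta_j+2\nu$, where $\nu=\Theta(R^{-2K/(K+1)})$.

(b) The differences of paired rows of $H$ form an $(R^K,R^{(K-1)/2})$-spread matrix.

*Proof:* See Appendix C. □

*Lemma 7:* Let $A$ be $(m,d)$-spread, with $d\ge1$. Let $n=\Theta(m)$, with $n/m$ below a sufficiently small constant. In randomized polynomial time, we can choose columns $A_1,\dots,A_n$ and $\sigma\in[\frac12,1]^n$ with the following property. Fix any family of $2^{O(n)}$ integer vectors $y$, each with bounded entries and $\Omega(n)$ nonzero entries. With probability at least $0.9$, all of them satisfy

$$\Big\|\sum_j\sigma_jy_jA_j\Big\|_1=\Omega(nd).$$

*Proof:* Repeatedly choose the column farthest from the span of the earlier ones. The projection of $A$ onto that span has trace norm at most $\sqrt n\,\|A\|_F=O(\sqrt{nm}\,d)$, which is less than half the trace norm of $A$. The trace norm of the remainder is at most the sum of its column norms. So each chosen column is at distance $\Omega(d)$ from the span.

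Draw $\sigma$ uniformly, and fix $y$ with support $S$ of size $k=\Omega(n)$. The columns in $S$ have Gram determinant at least $\Omega(d)^{2k}$. By the Cauchy–Binet formula, they contain a $k\times k$ minor of absolute value at least $2^{-O(n)}d^k$.

The vector $(\sigma_jy_j)_{j\in S}$ has density at most $2^k$. The $\ell_1$-ball of radius $\eta nd$ in $\mathbb R^k$ has volume $(2\eta nd)^k/k!$. Hence

$$\Pr\Big[\Big\|\sum_j\sigma_jy_jA_j\Big\|_1\le\eta nd\Big]\le2^{O(n)}\eta^k.$$

A small constant $\eta$ permits a union bound over the family. Rounding $\sigma$ to precision $n^{-3}$ changes the norms by $O(1/n)$. □

### B. The Reduction

We use the following theorem of Petrank [19]. Consider 3-dimensional matching on $n$ elements, each in a bounded number of triples. For some constant $\epsilon_0>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses at least $\epsilon_0n$ elements.

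For a family of triples, let $y_j+1$ be the number of its triples that contain element $j$. In the second case, every family has $\Omega(n)$ nonzero entries $y_j$. Indeed, deleting all triples through multiply covered elements leaves a matching that misses $O(|\mathrm{supp}\,y|)$ elements. There are $2^{O(n)}$ families, so Lemma 7 applies to their vectors $y$.

*Theorem 2:* Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $K$. There is $c>0$ such that no randomized polynomial-time algorithm attains either of the following approximation ratios with probability at least $2/3$.

(i) For $K\ge1$, the ratio $1-c\sqrt{wN}/C$. This holds even for chains, and even when $C$ is any fixed positive integer power of $N$.

(ii) For $K\ge5$, the ratio $1-c\,C^{-\frac12-\frac1{2K}-\frac2{K+1}}$. This holds even when $N=4$ and $I,T\le C^{O(1)}$.

*Proof:* Both reductions use $\Theta(n)$ *working slots* and one final slot. There is one job for each triple, permitted in all slots. Its value lies entirely on a unit-length subtask of zero demand that follows all its other subtasks. The elements are identified with the columns chosen by Lemma 7.

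*Jobs for (i).* We use one resource. Let $H=A$ be the 0/1 Hadamard matrix, with one row for each working slot. The job has one layer of $w$ unit-length subtasks for each working slot, and each layer precedes the next. Here $w$ may be 1 or any fixed power of $n$. A subtask in layer $t$ demands $\frac13\sum_j\sigma_jH_{tj}$, summed over the triple. Set $r_j=w/3$, $p_t=1$ and $\nu=1$. Take any polynomially bounded integer $C\ge N$.

*Jobs for (ii).* Use Lemma 6 with $R^K=\Theta(n)$, and let $A$ be its difference matrix. Set $r_j=(1,\rho_j)/3$ and $C=n+1$. For each element $j$ of its triple, the job has a subtask of demand $\sigma_jr_j$ and length $\sum_tH_{tj}$. These three subtasks are incomparable.

In both cases the job has a *standard schedule*, whose load in slot $t$ is $\sum_j\sigma_jH_{tj}r_j$, summed over the triple. Let the job's value be the price of this schedule under $p$.

The standard schedule remains a cheapest way to complete the job if the first coordinate of each $p_t$ changes by at most $\nu$. In (i) it is the only way. In (ii) this follows from Lemma 6(a).

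*Filler jobs.* Let $B(t)=\sum_{j=1}^n\sigma_jH_{tj}r_j\le(C-1)\mathbf 1$. For each working slot $t$ and resource $k$, add single-slot jobs that use only resource $k$ in slot $t$. Their demands sum to $C-B_k(t)$. All but possibly one smaller demand equal 1, so the capacity ratio is $C$. They are worth $2p_{t,k}$ per unit of demand. A perfect matching then gives a solution of value

$$V^*=\langle p,B\rangle+2\langle p,C\mathbf 1-B\rangle=O(nC).$$

*Bounding every solution.* Consider any feasible solution. Let $y$ be the vector of its completed triples, and let $f\ge0$ be the unserved filler demand. Put $D(t)=\sum_j\sigma_jy_jH_{tj}r_j$. The solution has value $V^*+\langle p,D\rangle-2\langle p,f\rangle$.

Obtain $q$ from $p$ by adding $\nu\,\mathrm{sign}\,D_1(t)$ to the first coordinate of each $p_t$. Then $0\le q\le2p$. Pricing the capacity constraints by $q$ gives

$$\langle q,B+D\rangle+\langle q,C\mathbf 1-B-f\rangle\le\langle q,C\mathbf 1\rangle.$$

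Hence $\langle q,D\rangle\le2\langle p,f\rangle$, and the value is at most $V^*-\nu\sum_t|D_1(t)|$.

Suppose that every matching misses $\epsilon_0n$ elements. By Lemma 7, with probability at least $0.9$, every solution falls short of $V^*$ by the following fraction:

$$\text{(i)}\ \ \Omega\Big(\frac{w\sqrt n}{C}\Big)=\Omega\Big(\frac{\sqrt{wN}}C\Big),\qquad\text{(ii)}\ \ \Omega\Big(\frac{\nu R^{(K-1)/2}}{C}\Big)=\Omega\Big(C^{-\frac12-\frac1{2K}-\frac2{K+1}}\Big).$$

For small $c$, an algorithm with the stated ratio would distinguish the two cases. □

For $K=5$, the exponent in (ii) is $-14/15$. Since $\lambda=O(\log C)$ on these instances, a loss of $\tilde O(1/C)$ is excluded for every $K\ge5$.

## VI. CONCLUSION

Preemptive DAG jobs over at most four pooled resources can be scheduled offline with loss $\tilde O(\sqrt{wN}/C)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is optimal up to polylogarithmic factors and cannot be extended to five resources. The exact exponent for each $K\ge5$ remains open between the bounds in Table I. We have not optimized the logarithmic factors, which are large, and have not evaluated the algorithm experimentally.

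## APPENDIX

In Appendices A and B, let $u_j=|a_j\cdot e|=O(1)$, and let $\chi_j(p)$ be the indicator of $\ell_j(p)\ge0$. The two values $\ell_j(p\pm e)$ are $\ell_j(p)+u_j$ and $\ell_j(p)-u_j$. The definition of regret therefore gives

$$\mathrm{reg}(y_j,\ell_j(p))\le\Gamma_j,\qquad u_j\le|\ell_j(p)|+\Gamma_j,\qquad|y_j-\chi_j(p)|\,u_j\le\Gamma_j.\tag{5}$$

### A. Proof of Lemma 2

If $m\le\Lambda$, the zero subspace suffices. Otherwise let $B=\min(C,m)$, $\mu=(\Lambda/m)^{1/K}$ and $\bar a(y)=\sum_jy_ja_j/B$. We consider only pairs $(p,y)$ with $\bar a(y)\in[0,1]^K$, which include those of the probes in the lemma.

Cover $[-2,1]^K$ by $O(m/\Lambda)$ closed cubes of side $\mu$. For each cube, consider the pairs $(p',y')$ with $p'-\bar a(y')$ in the cube. If there are any, choose one that minimizes $\sum_j\Gamma'_j$, where $\Gamma'_j=\mathrm{reg}(y'_j,\ell_j(p'))$. Put the $K$ vectors $(y'_ja_{j,k})_j$ in the subspace.

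Given a probe, take the pair chosen for a cube containing $p-\bar a(y)$. Then $\sum_j\Gamma'_j\le\Gamma$. Put

$$d_j=y_j-y'_j,\qquad h=p'-p,\qquad h'=\bar a(y)-\bar a(y'),\qquad t_j=d_j\,a_j\cdot h.$$

It suffices to bound $\sum_j(d_ju_j)^2$.

By the definition of regret, $d_j\ell_j(p)\ge-\Gamma_j$ and $-d_j\ell_j(p')\ge-\Gamma'_j$. The two left sides add up to $t_j$. Together with (5), this gives

$$t_j\ge-\Gamma_j-\Gamma'_j,\qquad|d_j|u_j\le t_j+3\Gamma_j+\Gamma'_j.\tag{6}$$

Also, $\sum_jt_j=B\,h\cdot h'$ and $\|h+h'\|^2\le K\mu^2$. It follows that $\sum_jt_j\le KB\mu^2/4$ and $\|h\|^2\le K\mu^2+4\Gamma/B$. Using (6), $t_j=O(\|h\|)$ and $\|h\|=O(1)$, we obtain

$$\sum_j(d_ju_j)^2=O\Big(\|h\|\sum_j|d_j|u_j+\Gamma\Big)=O\big(B\mu^3+\mu^2\sqrt{B\Gamma}+\Gamma\big)=O(B\mu^3+\Gamma).$$

Finally, $B\mu^3\le\Lambda^{3/K}C^{1-3/K}$. □

### B. Proof of Lemma 3

**Step 1: Normalization.** Pad with zero coordinates so that $K=4$. Indices with $\|a_j\|\le1/m$ contribute $O(1)$ to the squared distance. Split the others into $O(\lambda)$ sets on which $\|a_j\|\in(\eta/2,\eta]$, with $\eta\le2$.

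Within one set, divide each $\ell_j$ by $\|a_j\|$. This multiplies regret by at most $2/\eta$, and undoing it multiplies squared distances by at most $\eta^2$. It therefore suffices to prove the bound $O(\lambda^2\Lambda+\Gamma)$ for unit vectors $a_j$.

We may assume $m>\Lambda$. We may also truncate each $\theta_j$ to $[-4,4]$, which does not increase any regret. By (5), it suffices to approximate the *target* $(\chi_j(p)\,a_j\cdot e)_j$.

**Step 2: A first approximation.** Place the points $(a_j,\theta_j)$ in the unit grid of $\mathbb R^5$. Recursively split each dyadic cube that has side greater than $1/m$ and holds more than $\Lambda$ points. There are $O(\lambda m/\Lambda)$ nonempty leaves. For each leaf, put in the subspace the four vectors $(a_{j,k})_j$, set to zero outside the leaf.

If $\chi_j(p)$ is constant on a leaf, these vectors reproduce the target there. Otherwise we approximate the target on that leaf by zero. Call $j$ *near* if $|\ell_j(p)|\le5s$, where $s$ is the side of its leaf. Within a leaf, $\ell_j(p)$ varies by at most $5s$. Hence this *leaf approximation* errs only at near indices, and by at most $u_j$ at each.

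By (5), the leaves with $s\le1/m$ contribute squared error $O(1+\Gamma)$. Now fix $s>1/m$, and call the indices in leaves of side $s$ the *class*. Every dyadic cube of side $s$ holds at most $\Lambda$ points of the class.

**Step 3: Grouping by direction.** If $\|e\|<1/m$, the target has norm $O(1)$. Otherwise let $\rho$ be the power of two with $\rho\le\|e\|<2\rho$. It takes $O(\lambda)$ values, all at most 2.

Call a dyadic cube $Z\subset\mathbb R^4$ of side $\alpha\in[s,1]$ *admissible* if $|x\cdot e|\ge\alpha\rho$ throughout $Z$. The maximal admissible cubes are disjoint. By maximality, unit vectors in such a cube satisfy $|x\cdot e|\le10\alpha\rho$. They thus lie within $O(\alpha)$ of the two-dimensional sphere $\{x:\|x\|=1,\ x\cdot e=0\}$. So only $O(\alpha^{-2})$ maximal admissible cubes of side $\alpha$ contain unit vectors.

If $a_j$ is in no admissible cube, then $u_j=O(s)$. Such vectors $a_j$ occupy $O(s^{-2})$ cubes of side $s$. For a near index, this cube determines $\theta_j$ up to $O(s)$. Hence there are $O(\Lambda s^{-2})$ such near indices, and they contribute squared error $O(\Lambda)$.

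For any dyadic cube $Z$ of side $\alpha\in[s,1]$, let the *group* $G$ consist of the class indices with $a_j\in Z$. A group is a union of leaves. Put $\nu=\alpha\rho$ and

$$N_1=|\{j\in G:|\ell_j(p)|\le5s\}|,\qquad N_2=|\{j\in G:|\ell_j(p)|\le\nu/2\}|.$$

Call $p$ a *hole* of $(Z,\rho)$ if

$$N_1>\Lambda/\rho^2\qquad\text{and}\qquad N_2<\nu N_1/100.$$

This condition does not involve the direction of $e$.

Suppose that $Z$ is maximal admissible, and let $\Gamma_G=\sum_{j\in G}\Gamma_j$. On $G$ we have $\nu\le u_j\le10\nu$, so (5) gives $\nu N_2\le2\Gamma_G$. If $p$ is not a hole, the leaf approximation on $G$ has squared error

$$O(\nu^2N_1)=O(\Lambda\alpha^2+\Gamma_G).\tag{7}$$

**Step 4: There are few holes.** Fix any pair $(Z,\rho)$ that has a hole. Since $N_2<N_1$, we have $\nu<10s$. The unit sphere meets $O((\alpha/s)^3)$ cubes of side $s$ inside $Z$. Thus $\Lambda/\rho^2<N_1=O(\Lambda(\alpha/s)^3)$, which gives

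$$s/\alpha=O(\rho^{2/3}).\tag{8}$$

Define the symmetric convex set

$$\Pi=\{h:\|h\|\le\rho,\ |a_j\cdot h|\le\nu/4\ \ \forall j\in G\}.$$

For any $j_0\in G$, it contains every $h$ with $\|h\|\le\rho/16$ and $|a_{j_0}\cdot h|\le\nu/8$. So its volume is $\Omega(\nu\rho^3)$. Next define

$$\psi=\frac1{8s}\mathbf 1_{[-8s,8s]}-\frac4\nu\mathbf 1_{[-\nu/4,\nu/4]},\qquad f(x)=\sum_{j\in G}\psi(\ell_j(x)).$$

If $p$ is a hole, then throughout $p+\Pi$,

$$f\ge\frac{N_1}{8s}-\frac{4N_2}\nu\ge\frac{\Lambda}{16s\rho^2}.\tag{9}$$

Fix a smooth, compactly supported $\omega\ge0$ that is at least 1 on the ball of radius 4. We claim that

$$\int f^2\omega=O(\Lambda|G|/\nu).\tag{10}$$

Expand the square into the terms $T_{ij}=\int\psi(\ell_i)\psi(\ell_j)\,\omega$. A term vanishes unless $|\theta_i-\theta_j|=O(s+\|a_i-a_j\|)$. So, for fixed $i$ and $\vartheta\ge s$, only $O(\Lambda(\vartheta/s)^4)$ indices $j$ with $\|a_i-a_j\|\le\vartheta$ give a nonzero term.

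Every term is $O(\int\psi^2)=O(1/\nu)$, by the Cauchy–Schwarz inequality. The indices with $\|a_i-a_j\|\le s$ therefore contribute $O(\Lambda/\nu)$.

Now let $\|a_i-a_j\|\in(\vartheta/2,\vartheta]$, with $\vartheta>s$ dyadic. Both vectors are nonnegative unit vectors, so the sine of their angle is $\Theta(\vartheta)$. Write

$$T_{ij}=\iint\psi(u)\psi(v)W(u,v)\,du\,dv,$$

where $W$ is the density of $(\ell_i,\ell_j)$ under the measure $\omega\,dx$. This density is a planar marginal of $\omega$, composed with an affine map of Lipschitz constant $O(1/\vartheta)$, times a Jacobian of size $O(1/\vartheta)$. Hence $|\partial_u^2\partial_v^2W|=O(\vartheta^{-5})$.

The function $\psi$ is even, has integral zero, is supported in $[-8s,8s]$, and satisfies $\int|\psi|\le4$. Taylor's formula in each variable gives $|T_{ij}|=O(s^4\vartheta^{-5})$. These indices $j$ thus contribute $O(\Lambda/\vartheta)$. The sum over dyadic $\vartheta>s$ is $O(\Lambda/s)=O(\Lambda/\nu)$. Summing over $i$ proves (10).

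Take a maximal family of holes $p'$ whose sets $p'+\Pi$ are disjoint. By (9), (10) and then (8), its size is

$$O\Big(\frac{\Lambda|G|}{\nu}\cdot\frac{s^2\rho^4}{\Lambda^2}\cdot\frac1{\nu\rho^3}\Big)=O\Big(\frac{|G|}\Lambda\cdot\frac{(s/\alpha)^2}{\rho}\Big)=O\Big(\frac{|G|}\Lambda\,\rho^{1/3}\Big)=O\Big(\frac{|G|}\Lambda\Big).$$

For each $p'$ in the family, add to the subspace the four vectors $(\chi_j(p')a_{j,k})_j$, set to zero outside $G$. Do this for every class and every pair $(Z,\rho)$. An index takes part in $O(\lambda^2)$ pairs, so the total dimension is $O(\lambda^2m/\Lambda)$. The subspace does not depend on the probe.

**Step 5: Summing the errors.** Suppose that $Z$ is maximal admissible and $p$ is a hole of $(Z,\rho)$. By maximality of the family, one of its members satisfies $p'-p\in2\Pi$. Then $\chi_j(p')=\chi_j(p)$ on $G$, except at indices counted by $N_2$. The vectors of $p'$ approximate the target on $G$ with squared error $O(\nu^2N_2)=O(\Gamma_G)$.

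So every maximal admissible cube has squared error within the right side of (7). There are $O(\alpha^{-2})$ nonempty groups for each of the $O(\lambda)$ sides $\alpha$, and there are $O(\lambda)$ classes. All these groups are disjoint. The total squared error is $O(\lambda^2\Lambda+\Gamma)$. □

### C. Proof of Lemma 6

Take the grid points of spacing $1/R$ in two boxes:

$$x=(u,v)\in[2,3)^K,\qquad h=(\theta,\rho)\in[0,6K)\times[1,2)^{K-1}.$$

Put $\phi(x,h)=\theta-u-\rho\cdot v$.

**Moving to small denominators.** Fix a small constant $\eta>0$. Let $L$ be the least integer with $\eta L^{K+1}\ge R$, and let $Q=L^K=\Theta(R^{K/(K+1)})$.

By Dirichlet's theorem, for every $z\in\mathbb R^K$ there is an integer $1\le s\le Q$ such that $sz$ is within $1/L$ of $\mathbb Z^K$ in each coordinate. For a fixed $s$, this holds on at most a $2^K/Q$ fraction of each unit cube. Outside a $2^K\eta$ fraction we thus have $s>\eta Q$, and $z$ is within $1/R$ of a vector with common denominator at most $Q$.

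Consequently, all but a $2^K\eta$ fraction of the grid points are within $2/R$ of such a vector, in each coordinate. Call these grid points *good*. Denote their replacements, found by enumeration, by $\tilde x$ and $\tilde h$. Replacing both arguments changes $R\phi$ by at most an integer constant $c_1$.

Each $\phi(\tilde x,\tilde h)$ has denominator at most $Q^2$. So (a) holds with $\nu=1/(2Q^2)$.

**The matrix.** Let $x^+$ be $x$ with $u$ increased by $(2c_1+1)/R$. Whenever $x$ and $x^+$ are both good points of the box, create a new pair of slots with prices $\tilde x$ and $\tilde x^+$. Create a column $\tilde h$ for each good $h$. The difference matrix is

$$A_{x,h}=\mathbf 1[\phi(\tilde x,\tilde h)\ge0]-\mathbf 1[\phi(\tilde x^+,\tilde h)\ge0]\in\{0,1\}.$$

An entry vanishes unless $|R\phi(x,h)|\le3c_1+1$. Hence each column has $O(R^{K-1})$ ones, and norm $O(R^{(K-1)/2})$.

An entry equals 1 whenever $R\phi(x,h)\in[c_1,c_1+1)$. On the full grids, this condition holds for $R^{K-1}$ columns in each row, and for at most $R^{K-1}$ rows in each column. For small $\eta$ and large $R$, the matrix $A$ therefore has $\Omega(R^{2K-1})$ ones.

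**The trace norm.** Let $\xi_0=1/(12(3c_1+1))$, and define on the full grids

$$\Psi_{x,h}=\int_{\xi_0}^{2\xi_0}\exp\big(2\pi\mathrm i\,\xi R\phi(x,h)\big)\,d\xi.$$

Wherever $A_{x,h}=1$, the real part of $\Psi_{x,h}$ is at least $\xi_0/2$.

Let $V_\xi$ be the $R\times R$ matrix with entries $\exp(-2\pi\mathrm i\,\xi\rho_1Rv_1)$, indexed by the grid values of $\rho_1$ and $v_1$. The kernel $\exp(-2\pi\mathrm i\,\xi R\rho\cdot v)$ is its $(K-1)$th tensor power. Parseval's identity in the integer variables $Ru$ and $R\theta$ gives

$$\|\Psi\|_{op}\le\max_{\xi\in[\xi_0,2\xi_0]}\|V_\xi\|_{op}^{K-1}.$$

We use the large sieve inequality [18]. Suppose the points $\alpha_r$ are $\delta$-separated modulo 1, and $k$ ranges over $R$ consecutive integers. Then the matrix $(\exp(2\pi\mathrm i\,\alpha_rk))$ has squared operator norm at most $R+1/\delta$.

The points $\xi\rho_1$ are $(\xi_0/R)$-separated modulo 1, so $\|\Psi\|_{op}=O(R^{(K-1)/2})$. The same bound holds for the submatrix on the rows and columns of $A$. The trace norm is dual to the operator norm, so the trace norm of $A$ is

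$$\Omega\big(R^{2K-1}/R^{(K-1)/2}\big)=\Omega\big(R^K\cdot R^{(K-1)/2}\big).$$

This proves (b). □
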